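\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\overset{p}{\to}}
\newcommand{\dlim}{\overset{d}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{How Sure Can We Be That Heteroskedasticity Matters?\\
\large A Sharp Limit on Significance under Unrestricted Gaussian Error Variances}
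\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hounyo (2026) measures the relevance of heteroskedasticity for a regression contrast by the ratio $R(a)$ of its true variance to its pooled variance, and tests $R(a)=1$ with a normal approximation. We determine how much evidence any test can deliver if it must be valid for all error variances. The errors are independent and Gaussian. The asymptotic results summarized here assume a fixed number of regressors, leverages of order $1/n$, true variances bounded above and below, and a contrast that weights observations unequally. When $R(a)$ stays away from one, the best power at level $\alpha$ is $\min\{1,\alpha/\rho_n\}+o(1)$, for an explicit $\rho_n$ of order $\sqrt{\log n/n}$. The same data reject homoskedasticity at exponentially small levels. Against local alternatives, the power given by the normal approximation is attainable when $\alpha\gg(\log n/n)^{1/4}$, and every valid test has vanishing power when $\alpha\ll(\log n/n)^{1/4}$. A closed-form $p$-value that uses no smoothing of the variance function reaches both limits. If the variances are known to be at most $K$, with $1\ll K\ll n$, we find the exact exponent of the smallest usable level at a fixed alternative; it is of order $n\log K/K$.
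\end{abstract}

\section{Introduction}
\label{sec:introduction}

A researcher finds that the robust standard error of a coefficient is one third of the classical one. The ratio of the two variance estimates lies sixty standard deviations below one. She can reject homoskedasticity beyond any doubt. She would also like to report that heteroskedasticity \emph{matters} for this coefficient, meaning that its true and pooled variances differ. It seems that this second claim should be as secure as the first.

It is not. The figures above describe one of the simulation designs of \citet{Hounyo2026}. In that design, every test of irrelevance that has level $0.001$ for all error variances has power below $0.095$. The reason is that the true and pooled variances would be equal if a single high-leverage observation had a very large error variance. That observation may have landed near the regression line by chance. The probability of such an accident falls only like the inverse square root of the variance, and the other observations cannot rule it out. This paper shows that the accident sets the exact limit on what can be established about relevance.

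\paragraph{The main result.}
Following \citet{Hounyo2026}, let $w_i(a)$ be the information weight of observation $i$ for the contrast $a'\beta$, and let $R(a)=\sum_iw_i(a)\sigma_i^2/\bar\sigma^2$ be the relevance ratio. Suppose that the errors $u_i$ are independent and Gaussian, and that we test a value $r$ of $R(a)$. Call an observation \emph{opposing} if a large enough increase in its variance would bring $R(a)$ to $r$. Let $m$ be the median of the maximum of $|nw_i(a)-r|\,u_i^2$ over opposing observations, and define the \emph{significance floor}
\[
    \rho_n=\left(\frac{2m}{\pi\, n\bar\sigma^2\,|R(a)-r|}\right)^{1/2}.
\]
Consider a fixed number of regressors and an alternative that is well separated from the null and has no dominant observations (Assumptions~\ref{ass:design} and~\ref{ass:regular}). We prove that the largest power of a test with level $\alpha$ for all variance profiles is
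\[
    \min\{1,\alpha/\rho_n\}+o(1).
\]
Thus every valid $p$-value has median at least $(\frac12-o(1))\rho_n$, and consistent rejection requires $\alpha\ge(1-o(1))\rho_n$. We construct a valid $p$-value whose ratio to $\rho_n$ tends to one. In the first simulation design of \citet{Hounyo2026}, where $R(a)\to2.5$, the floor is asymptotic to $\{8\log n/(9\pi n)\}^{1/2}$.

\paragraph{Implications for the normal approximation.}
\citet{Hounyo2026} proves a central limit theorem for the sample ratio under bounded fourth moments. He leaves open a theory for the variance-function smoother in its standard error, and suggests Edgeworth refinements. For Gaussian errors our results show how far that program can go. At fixed levels, no smoother and no bound on the null variances is needed, and the power given by the normal approximation is optimal. In bounded designs (Assumption~\ref{ass:bounded}) this remains true as long as $\alpha\gg(\log n/n)^{1/4}$. Below that order, no procedure that is valid for all variances can retain that power.

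\paragraph{What a bound on the variances buys.}
The null profiles behind the floor contain a variance that grows with $n$. They do not contradict the central limit theorem, whose assumptions exclude them. They show that very small $p$-values depend on those assumptions, and we quantify the dependence. Suppose the variances are known to be at most $K$, where $K\to\infty$ and $K=o(n)$. In bounded designs with a fixed alternative, the smallest usable level is $K^{-(1+o(1))j_n/2}$. Here $j_n\asymp n/K$ is, to first order, the number of variances that must be raised to $K$ to restore the null.

\paragraph{Contributions and scope.}
There are four results: finite-sample power bounds for every design (Theorem~\ref{thm:floor}), a $p$-value whose validity is uniform over variance profiles and levels (Theorem~\ref{thm:valid}), the resulting power envelope (Theorem~\ref{thm:envelope}), and the exponent under a variance bound (Theorem~\ref{thm:cap}). The upper and lower bounds on the envelope agree except in a transition window described after Theorem~\ref{thm:envelope}. The impossibility results apply to any test that must be valid in a model containing ours. The attainability results use normality.

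\paragraph{Related literature.}
One line of work compares robust and classical variances. \citet{White1980} builds his test on this comparison, and \citet{KingRoberts2015} use it as a specification check. \citet{BujaEtAl2019} study the ratio coefficient by coefficient under random sampling. The tests of White and of \citet{BreuschPagan1979} are calibrated under homoskedasticity. The closest work is \citet{Hounyo2026}, who tests the fixed-design ratio while allowing heteroskedasticity under the null. His theory is pointwise and has no lower bounds. We know of no earlier power bound for this hypothesis. Our model is the one in which \citet{PotscherPreinerstorfer2025} study size control for hypotheses about $\beta$.

A second line concerns limits to valid inference. \citet{BahadurSavage1956} show that rare large values make tests about a mean powerless in large nonparametric models. \citet{RomanoWolf2000} combine finite-sample validity with efficiency under bounded support, and \citet{DevroyeEtAl2016} study the range of confidence levels over which sub-Gaussian accuracy is possible. Our model is parametric for each $n$ and admits consistent tests. The obstacle is a large variance that produces an ordinary observation. Bounding $p$-values by a likelihood ratio to a nearby null goes back to \citet{Bahadur1967}. Here that argument gives the order $n^{-1/2}$ and misses a diverging factor. We recover the factor, with its constant, by the second-moment method for mixtures \citep{IngsterSuslina2003}. \citet{AriasCastroHuang2018} study the reverse problem, in which a few altered variances form the alternative.

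A third line supplies ideas for the attaining procedure. Small-ball probabilities underlie confidence intervals from one observation \citep{Edelman1990}. \citet{SzekelyBakirov2003} find the extremal tail probabilities of a nonnegative Gaussian quadratic form with given mean. Their worst-case bounds use the sum alone, whereas our procedure also uses the largest term. Treating a few extreme terms separately from an approximately normal remainder is familiar from \citet{Nagaev1979} and is used for testing by \citet{Muller2020}. Our studentization is the realized-quarticity device of \citet{BNS2002}.

Section~\ref{sec:principle} sets up the problem, and Section~\ref{sec:floor} proves the finite-sample bounds. Section~\ref{sec:pvalue} constructs the $p$-value, and Section~\ref{sec:envelope} derives the envelope. Section~\ref{sec:cap} treats bounded variances, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} closes. Longer proofs are in the appendix.

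\section{The Testing Problem and a Variance-Inflation Principle}
\label{sec:principle}

Let
\[
    y=X\beta+u,\qquad u_i=\sigma_iZ_i,\qquad Z_1,\ldots,Z_n\ \text{independent }N(0,1),
\]
where $X$ is a fixed $n\times k$ matrix of rank $k<n$. The vector $\beta$ and the variances $\sigma_i^2>0$ are unknown and unrestricted. Write $H=X(X'X)^{-1}X'$, $h_i=H_{ii}$ and $\hat u=(I-H)y$. For a nonzero contrast $a$, put $q=X(X'X)^{-1}a$ and
\[
    w_i(a)=\frac{q_i^2}{\|q\|^2},\qquad
    \bar\sigma^2=\frac1n\sum_i\sigma_i^2,\qquad
    R(a)=\frac{\sum_iw_i(a)\sigma_i^2}{\bar\sigma^2}.
\]
Then $R(a)$ is the variance of $a'\hat\beta$ divided by the pooled variance $\bar\sigma^2a'(X'X)^{-1}a$.

Fix a value $r>0$; irrelevance corresponds to $r=1$. To test $R(a)\le r$ set $b_i=nw_i(a)-r$, and to test $R(a)\ge r$ set $b_i=r-nw_i(a)$. In both cases the null hypothesis is
\[
    \cH=\{(\beta,\sigma):D\le0\},\qquad D=\sum_ib_i\sigma_i^2 .
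\]
Its boundary $\cH^{=}=\{D=0\}$ is the two-sided null $R(a)=r$. At an alternative, $D=n\bar\sigma^2|R(a)-r|>0$. A test is a measurable function $\varphi(y)\in[0,1]$. It has level $\alpha$ on a set of parameters if $\E\varphi\le\alpha$ throughout that set.

\begin{proposition}[Variance-inflation principle]
\label{prop:inflation}
Let $P=N(X\beta,\Omega)$ and $Q=N(X\beta,\Omega+\Delta)$, with $\Omega$ positive definite and $\Delta$ positive semidefinite. If $\E_Q\varphi\le\alpha$, then
\[
    \E_P\varphi\le\alpha\,\det(I+\Omega^{-1}\Delta)^{1/2}.
\]
\end{proposition}

\begin{proof}
Since $(\Omega+\Delta)^{-1}\preceq\Omega^{-1}$, the density ratio $dP/dQ$ is everywhere at most the ratio of the normalizing constants.
\end{proof}

The determinant is small when the null can be reached by a perturbation of low rank. Restoring homoskedasticity generally requires changing most of the variances. Restoring irrelevance requires changing only one.

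\section{The Significance Floor}
\label{sec:floor}

Let $\cN=\{i:b_i<0\}$ be the set of opposing observations. We assume that it is nonempty, since otherwise either the null or the alternative is empty. Define
\[
    \lambda_i=|b_i|\sigma_i^2,\qquad
    \lambda_{\cN}=\max_{i\in\cN}\lambda_i,\qquad
    M=\max_{i\in\cN}|b_i|u_i^2 .
\]
At an alternative, let $m$ be the median of $M$ and put
\[
    \rho_n=\left(\frac{2m}{\pi D}\right)^{1/2}.
\]

\begin{theorem}[Finite-sample power bounds]
\label{thm:floor}
For every design, every alternative with $D>0$, and every test $\varphi$ with level $\alpha$ on $\cH^=$,
\begin{align}
    \E\varphi&\le\alpha\left(1+\frac{D}{\lambda_{\cN}}\right)^{1/2},\label{eq:one}\\
    \E\varphi&\le\frac{\alpha}{\rho_n}\,e^{m/(2D)}\left(1+\frac{\lambda_{\cN}}{D}\right)^{1/2}
    +\left(\frac{\lambda_{\cN}}{2m}\right)^{1/2}.\label{eq:mix}
\end{align}
\end{theorem}

\begin{proof}
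Let $P$ be the law under the alternative. For $i\in\cN$, let $Q_i$ be the law obtained by adding $D/|b_i|$ to $\sigma_i^2$. This profile lies in $\cH^=$. Proposition~\ref{prop:inflation} gives $\E\varphi\le\alpha(1+D/\lambda_i)^{1/2}$, and hence \eqref{eq:one}.

For \eqref{eq:mix}, let $v_i=|b_i|^{1/2}u_i$ and $t=\sqrt m$. Let $f_i$ and $g_i$ be the densities of $N(0,\lambda_i)$ and $N(0,\lambda_i+D)$. Then $dQ_i/dP=g_i(v_i)/f_i(v_i)$, and
\[
    g_i(v)\ge g:=\frac{e^{-m/(2D)}}{\{2\pi(D+\lambda_{\cN})\}^{1/2}}\qquad\text{for }|v|\le t .
\]
With all sums taken over $\cN$, put
\[
    \omega_i=\frac{f_i(t)}{\sum_jf_j(t)},\qquad
    \Lambda=\frac1{2t}\sum_i\omega_i\frac{\one\{|v_i|\le t\}}{f_i(v_i)} .
\]
Averaging the level constraints gives
\begin{equation}
    \alpha\ge\sum_i\omega_i\E_{Q_i}\varphi\ge2tg\,\E(\varphi\Lambda).
\label{eq:level}
\end{equation}
Under $P$ the terms of $\Lambda$ are independent and $\E\Lambda=1$. Since $f_i(v)\ge f_i(t)$ on $[-t,t]$,
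\[
    \Var\Lambda\le\frac1{4t^2}\sum_i\omega_i^2\int_{-t}^t\frac{dv}{f_i(v)}
    \le\frac1{2t\sum_if_i(t)} .
\]
The union bound and Mills' inequality give
\[
    \frac12=\PP(M>m)\le\sum_i\PP(|v_i|>t)\le\frac{2\lambda_{\cN}}{t}\sum_if_i(t).
\]
Thus $\Var\Lambda\le2\lambda_{\cN}/m$, and
\[
    \E\varphi-\E(\varphi\Lambda)\le\E(1-\Lambda)_+=\tfrac12\E|\Lambda-1|\le\{\lambda_{\cN}/(2m)\}^{1/2}.
\]
Combine this with \eqref{eq:level} and $2tg=\rho_ne^{-m/(2D)}(1+\lambda_{\cN}/D)^{-1/2}$.
\end{proof}

The floor has a direct meaning. When $m$ and $\lambda_{\cN}$ are small relative to $D$, it is approximately the probability that the inflated observation falls inside the range of the other opposing observations. A test that does not know which observation was inflated has no reason to suspect it there.

\section{A Uniformly Valid \texorpdfstring{$p$}{p}-Value}
\label{sec:pvalue}

Let $\bar b=\max_i|b_i|$ and define
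\[
    \widehat D=\sum_ib_i\hat u_i^2,\qquad
    \hat s^2=\frac23\sum_ib_i^2\hat u_i^4,\qquad
    \widehat M=\max_{i\in\cN}|b_i|\hat u_i^2,\qquad
    \widehat W=\bar b\max_i\hat u_i^2 .
\]
Up to sign, $\widehat D$ equals $\|\hat u\|^2\{\widehat R(a)-r\}$, where $\widehat R(a)$ is the sample ratio of \citet{Hounyo2026}. The statistic $\hat s^2$ estimates
\[
    s^2=\Var\Bigl(\sum_ib_iu_i^2\Bigr)=2\sum_i\lambda_i^2 .
\]
The data pass the \emph{screen} if
\begin{equation}
    \widehat D>0\qquad\text{and}\qquad
    \widehat W\le\min\{n^{-1/4}\hat s,\;n^{1/4}\widehat M\}.
\label{eq:screen}
\end{equation}
Write $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$. If the data pass, set
\begin{equation}
    \hat p=\max\bigl\{\bar\Phi(\widehat D/\hat s),\ \hat\rho\bigr\},\qquad
    \hat\rho=\Bigl(\frac{2\widehat M}{\pi\widehat D}\Bigr)^{1/2}.
\label{eq:phat}
\end{equation}
Otherwise set $\hat p=1$. The two-sided version $\hat p_2$ chooses the sign of $b$ so that $\widehat D\ge0$ and replaces $\bar\Phi$ by $2\bar\Phi$ in \eqref{eq:phat}. The term $\hat\rho$ is not doubled. A maximum over an empty set is zero.

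\begin{assumption}[Design]
\label{ass:design}
The number of regressors $k$ is fixed and $\max_ih_i\le n^{-1/2}$.
\end{assumption}

This condition involves $X$ only. It allows residuals to replace errors.

\begin{theorem}[Validity for all variances and levels]
\label{thm:valid}
There is a sequence $\delta_n\ge0$, depending only on $k$ and tending to zero, with the following property. For every design satisfying Assumption~\ref{ass:design}, every $a$ and $r$, and every $\alpha\in(0,\frac12]$,
\[
    \sup_{\cH}\PP(\hat p\le\alpha)\le(1+\delta_n)\alpha,\qquad
    \sup_{\cH^=}\PP(\hat p_2\le\alpha)\le(1+\delta_n)\alpha .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:valid}.
\end{proof}

Hence the test that rejects when $(1+\delta_n)\hat p\le\alpha$ has level $\alpha$ in finite samples. The error in Theorem~\ref{thm:valid} is relative, so the result is informative when $\alpha$ tends to zero. The proof must allow a null profile to spread its excess variance over many observations. The next lemma shows that spreading it does not help to hide it.

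\begin{lemma}[Hiding several variances]
\label{lem:hide}
Let $J$ be a nonempty set with $\lambda_i\ge\tau>0$ for all $i\in J$. For every $x\ge0$,
\[
    \PP\Bigl(\max_{i\in J}\lambda_iZ_i^2\le\min\{x,\tau\}\Bigr)
    \le\left(\frac{2x}{\pi\sum_{i\in J}\lambda_i}\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $j=|J|$ and $t=\sum_{i\in J}\lambda_i$. The largest $\lambda_i$ is at least $t/j$, so its term is at most $x$ with probability at most $\{2xj/(\pi t)\}^{1/2}$. Each other term is at most $\tau$ with probability at most $\PP(Z_1^2\le1)<2^{-1/2}$. Multiply these bounds and use $j\le2^{j-1}$.
\end{proof}

\section{The Power Envelope}
\label{sec:envelope}

Consider a sequence of designs, hypotheses and alternatives indexed by $n$. Conditions on the sequence need hold only for large $n$. Let $\Pi_n(\alpha)$ be the supremum of the power at the $n$th alternative over all tests with level $\alpha$ on $\cH$. These tests may be tailored to the alternative. Put
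\[
    \theta_n=D/s,\qquad \Gamma=\bar b\max_i\sigma_i^2 .
\]

\begin{assumption}[Regular alternatives]
\label{ass:regular}
\textup{(i)} $\Gamma\le n^{-1/3}s$ and $\Gamma\le n^{1/5}\lambda_{\cN}$;
\textup{(ii)} $m/\lambda_{\cN}\to\infty$;
\textup{(iii)} $\liminf\theta_n>0$.
\end{assumption}

Only the alternative at which power is evaluated is restricted. Part~(i) excludes dominant observations and a negligible opposing set. Part~(ii) holds whenever the number of opposing observations with $\lambda_i\ge\lambda_{\cN}/2$ diverges. Part~(iii) covers both root-$n$ and fixed alternatives. Since $D\le n\Gamma$, and $m\le3\Gamma\log n$ for large $n$, the assumption implies
\begin{equation}
    m/D\to0,\qquad \rho_n\to0,\qquad n^{3/5}\rho_n\to\infty .
\label{eq:orders}
\end{equation}

\begin{theorem}[Power envelope]
\label{thm:envelope}
Let Assumptions~\ref{ass:design} and~\ref{ass:regular} hold. For any levels $\alpha_n\in(0,\frac12]$, put
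\[
    G_n=\Phi(\theta_n-z_{\alpha_n}),\qquad F_n=\min\{1,\alpha_n/\rho_n\}.
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have
\[
    G_nF_n-o(1)\le\Pi_n(\alpha_n)\le\min\{G_n,F_n\}+o(1).
\]
The upper bound also holds for tests that have level $\alpha_n$ only on $\cH^=$.
\item If $\liminf\alpha_n/\rho_n>1$, the test that rejects when $(1+\delta_n)\hat p\le\alpha_n$ has power $G_n+o(1)$. It is therefore asymptotically most powerful.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:envelope}.
\end{proof}

The factor $G_n$ is the power given by the one-sided normal approximation, and $F_n$ is the effect of the floor. The two bounds in (a) agree unless $G_n$ and $F_n$ both stay away from zero and one along a subsequence. We do not determine the envelope in that window. In all cases, a consistent valid test exists if and only if
\[
    \theta_n-z_{\alpha_n}\to\infty\qquad\text{and}\qquad\liminf\alpha_n/\rho_n\ge1 .
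\]

\begin{corollary}[The floor is exact]
\label{cor:exact}
Let Assumptions~\ref{ass:design} and~\ref{ass:regular} hold with $\theta_n\ge\log n$. Then
\[
    \sup_{0<\alpha\le1/2}\bigl|\Pi_n(\alpha)-\min\{1,\alpha/\rho_n\}\bigr|\to0,
    \qquad \frac{\hat p}{\rho_n}\p1,\qquad\frac{\hat p_2}{\rho_n}\p1 .
\]
\end{corollary}

\begin{proof}
If $\alpha_n\ge1/n$ then $G_n\to1$. If $\alpha_n<1/n$ then $F_n\to0$ by \eqref{eq:orders}. The first claim follows from Theorem~\ref{thm:envelope}. By Lemma~\ref{lem:alt} in the appendix, $\hat\rho/\rho_n\p1$, and with probability tending to one the data pass the screen and $\widehat D/\hat s\ge\frac12\log n$. On that event the normal term in \eqref{eq:phat} is $o(1/n)$.
\end{proof}

The rates take a simple form in bounded designs.

\begin{assumption}[Bounded design and alternative]
\label{ass:bounded}
The number $k$ is fixed, and for a constant $C_0\ge1$ and all $i$,
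\[
    nh_i\le C_0,\qquad |b_i|\le C_0,\qquad C_0^{-1}\le\sigma_i^2\le C_0 .
\]
At least $n/C_0$ observations have $b_i\le-1/C_0$.
\end{assumption}

Because $w_i(a)\le h_i$, a bound on $b_i$ follows from the bound on $h_i$ when $r$ is fixed. For $r=1$, the last condition says that the information weights are not nearly equal. Assumption~\ref{ass:bounded} gives $s\asymp\sqrt n$, $\Gamma\asymp\lambda_{\cN}\asymp1$ and $m\asymp\log n$. It therefore implies Assumption~\ref{ass:design} and parts (i) and (ii) of Assumption~\ref{ass:regular}.

\begin{corollary}[Rates]
\label{cor:rates}
Let Assumption~\ref{ass:bounded} hold, with $\liminf\theta_n>0$ and $\alpha_n\in(0,\frac12]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose $r=1$ and $\liminf|R(a)-1|>0$. Then Corollary~\ref{cor:exact} applies with $\rho_n\asymp\sqrt{\log n/n}$. For some $c>0$, a test of homoskedasticity with level $e^{-cn}$ has power tending to one at the same alternatives.
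\item Suppose $G_n\to G\in(0,1)$. Then
\[
    \Pi_n(\alpha_n)\to
    \begin{cases}
    G&\text{if }\alpha_n(n/\log n)^{1/4}\to\infty,\\
    0&\text{if }\alpha_n(n/\log n)^{1/4}\to0 .
    \end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:rates}.
\end{proof}

\begin{remark}[Higher-order refinements]
Take alternatives satisfying Assumption~\ref{ass:bounded} with $\theta_n=2\sqrt{\log n}$. Let $T_n$ be any statistic, corrected in any way, with $T_n-\theta_n=O_p(1)$ along them. The test $\one\{T_n>\sqrt{\log n}\}$ has nominal normal level at most $n^{-1/2}$ and power tending to one. By \eqref{eq:mix}, its size on $\cH^=$ is at least $(1-o(1))\rho_n\asymp(\log n/n)^{1/4}$. So the normal approximation to the null law of $T_n$ cannot have error of smaller order than $(\log n/n)^{1/4}$ uniformly over critical values and variance profiles.
\end{remark}

\begin{remark}[Smoothness]
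If the rows of $X$ are distinct, every variance profile is the restriction of a positive, infinitely differentiable function of the regressors. Assuming smoothness without a quantitative bound then leaves the floor unchanged.
\end{remark}

\section{A Known Bound on the Variances}
\label{sec:cap}

Let $\Pi_n^K(\alpha)$ be the envelope for tests that need have level $\alpha$ only on $\cH\cap\{\max_i\sigma_i^2\le K\}$. One observation may now be unable to restore the null. Let $A(j)$ be the sum of the $j$ largest values of $|b_i|$ over $i\in\cN$, and put
\[
    j_n=\min\{j:KA(j)\ge D\}.
\]

\begin{theorem}[Exact exponent under a variance bound]
\label{thm:cap}
Let Assumption~\ref{ass:bounded} hold with $D\ge n/C_0$. Let $K=K_n\to\infty$ with $K=o(n)$. Then $j_n\asymp n/K$, and for every fixed $\eta\in(0,1)$,
\[
    \Pi_n^K\bigl(K^{-(1+\eta)j_n/2}\bigr)\to0,\qquad
    \Pi_n^K\bigl(K^{-(1-\eta)j_n/2}\bigr)\to1 .
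\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cap}. The test constructed there uses the values of $D$, $C_0$ and $K$.
\end{proof}

Each variance that the null must hide contributes a factor of about $K^{-1/2}$ to the level. The logarithm of the smallest usable level is thus of order $-n\log K/K$. Exponentially small levels are lost if the bound grows at any rate.

\section{Examples}
\label{sec:examples}

We evaluate the bounds in the three simulation designs of \citet{Hounyo2026}, with $r=1$. All three have Gaussian errors. The numbers below are computed from the formulas and involve no new simulation.

\subsection{Positive Alignment}

The regressors are an intercept, independent standard normal variables $x_{1i}$, and balanced signs $x_{2i}$ assigned by the rank of $x_{1i}^2$. The variances are $\sigma_i^2=1+3x_{1i}^2$, and the contrast is the slope on $x_1$. Almost surely, $X'X/n\to I$ and $\max_ix_{1i}^2=O(\log n)$. Hence $\max_ih_i=O(\log n/n)$, $\Gamma=O(\log^2n)$, $s\asymp\sqrt n$, and
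\[
    \frac Dn\to\E\{(x_1^2-1)(1+3x_1^2)\}=6,\qquad
    \lambda_{\cN}\to\max_{|x|\le1}(1-x^2)(1+3x^2)=\frac43 .
\]
A positive fraction of the opposing $\lambda_i$ lie in any given neighborhood of $4/3$. The maximum of order $n$ independent $\chi_1^2$ variables is $(2+o_p(1))\log n$, so $m\sim\frac83\log n$. Corollary~\ref{cor:exact} applies, with
\[
    \rho_n\sim\left(\frac{8\log n}{9\pi n}\right)^{1/2}.
\]
This asymptotic expression equals $0.065$ at $n=400$ and $0.020$ at $n=6{,}400$. It reaches $0.001$ at about $4.3$ million observations.

\subsection{Negative Alignment}

There are $100$ observations placed symmetrically about zero. Forty have $|x_i|=5$ and variance $0.04$, and sixty have $|x_i|=1$ and variance $9$. For the slope, $R(a)=0.101$, and \citet{Hounyo2026} reports that $\widehat R(a)$ has mean $0.113$ and standard deviation $0.014$. The opposing observations are those with $|x_i|=5$. We have $\lambda_{\cN}=57.6/1060$ and $D=516096/1060$, so $D/\lambda_{\cN}=8960$. By \eqref{eq:one}, every test with level $\alpha$ on $\cH^=$ has
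\[
    \text{power}\le\sqrt{8961}\,\alpha<95\,\alpha .
\]
This is the finite-sample bound quoted in the introduction. The null here allows observations with the same $x_i$ to have different variances.

\subsection{Clustered Dependence}

Proposition~\ref{prop:inflation} also applies when the covariance matrix $\Omega$ is unrestricted within clusters. The relevance ratio is then $nq'\Omega q/(\|q\|^2\tr\Omega)$. The third design has $40$ clusters of size $10$, error variance $1.75$ and within-cluster covariance $1.35$. For the cluster-level regressor, $q$ is constant within clusters and the ratio is $13.9/1.75=7.94$.

Let $v$ be a unit vector supported on one cluster whose entries sum to zero. Then $q'v=0$ and $\Omega v=0.4v$. Adding $\Delta=4860\,vv'$ to $\Omega$ makes the ratio equal to one. Every test with level $\alpha$ for the hypothesis that the ratio equals one therefore has power at most $(1+4860/0.4)^{1/2}\alpha<111\,\alpha$.

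\section{Conclusion}
\label{sec:conclusion}

In a bounded Gaussian regression with a fixed alternative, the presence of heteroskedasticity can be established at exponentially small levels. If the error variances are unrestricted, its relevance for a contrast can be established only down to the floor $\rho_n$, which is of order $\sqrt{\log n/n}$. In practice, $\hat\rho$ can be reported beside the normal $p$-value for $R(a)=1$. In a large sample, a normal $p$-value far below $\hat\rho$ relies on a restriction on the variances, and that restriction should be stated.

Three questions are left open. The screen \eqref{eq:screen} was chosen to prove sharpness and is conservative in moderate samples, and we give no numerical value for $\delta_n$, so a practical calibration remains to be found. The envelope in the transition window is unknown. For clustered errors we have a bound on power but no matching procedure.

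\appendix
\section{Proofs}

Throughout, $L=\log n$ and $\eps=n^{-1/4}$, and $n$ is large. We write
\[
    Y_i=|b_i|u_i^2=\lambda_iZ_i^2,\qquad
    \widetilde D=\sum_ib_iu_i^2,\qquad
    \tilde s^2=\frac23\sum_iY_i^2,\qquad
    W=\bar b\max_iu_i^2 .
\]

\subsection{Probability Inequalities}

We use Hoeffding's inequality and the following standard bounds; see \citet{BLM2013}. For an absolute constant $c>0$, all real $c_i$ and all $x>0$,
\begin{gather}
    \PP\Bigl(\sum_ic_i(Z_i^2-1)\ge x\Bigr)\le
    \exp\Bigl(-c\min\Bigl\{\frac{x^2}{\sum_ic_i^2},\frac{x}{\max_i|c_i|}\Bigr\}\Bigr),\label{eq:bernstein}\\
    \PP(Z_1^2\ge x)\le e^{-x/2},\qquad
    \PP(\chi^2_\nu\ge x)\le2^{\nu/2}e^{-x/4},\qquad
    \PP(\chi^2_\nu\le \nu x)\le(ex)^{\nu/2}.\label{eq:chi}
\end{gather}
A $\kappa$-Lipschitz function of a standard normal vector differs from its median by more than $x$ with probability at most $2e^{-x^2/(2\kappa^2)}$. The normal hazard rate is increasing and is at most $1+z$ at $z\ge0$, so
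\begin{equation}
    \bar\Phi(z-x)\le\bar\Phi(z)e^{x(1+z)}\qquad(x,z\ge0).
\label{eq:hazard}
\end{equation}

We also use Cram\'er's moderate deviation theorem, in the following special case of \citet[Proposition~4.6]{ChenFangShao2013}. If $2\sum_ic_i^2=1$ and $\max_i|c_i|\le\kappa\le1/8$, then, for an absolute constant $C$,
\begin{equation}
    \left|\frac{\PP\{\sum_ic_i(Z_i^2-1)\ge x\}}{\bar\Phi(x)}-1\right|\le C(1+|x|^3)\kappa
    \qquad\text{for }|x|\le\kappa^{-1/3}.
\label{eq:cramer}
\end{equation}
The case $x<0$ follows from the case $x>0$ applied to $-c_i$.

\subsection{Residuals and Errors}

\begin{lemma}
\label{lem:resid}
Under Assumption~\ref{ass:design} there are constants $C$ and $n_0$, depending only on $k$, such that for $n\ge n_0$ and every variance profile, with probability at least $1-4k/n^2$,
\[
    \frac W4\le\widehat W\le4W,\qquad
    |\widehat D-\widetilde D|+|\hat s-\tilde s|\le CLW,\qquad
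    \bigl|\widehat M^{1/2}-M^{1/2}\bigr|\le C\eps(LW)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $H=OO'$, where $O$ has $k$ orthonormal columns. Put $d=Hu$ and $U=\max_i|u_i|$. Given $|u_1|,\ldots,|u_n|$, the signs of the errors are independent and symmetric. Apply Hoeffding's inequality conditionally to each of the $2k$ coordinates below. With probability at least $1-4k/n^2$,
\[
    \|d\|=\|O'u\|\le2U\sqrt{kL},\qquad \|O'\diag(b)u\|\le2\bar bU\sqrt{kL}.
\]
On this event $|d_i|\le h_i^{1/2}\|d\|\le2\eps U\sqrt{kL}\le U/2$. Since $\hat u=u-d$, the first and third claims follow. Also,
\[
    |\widehat D-\widetilde D|\le2\|O'\diag(b)u\|\,\|O'u\|+\bar b\|d\|^2\le12kLW .
\]
Finally, $|\hat u_i^2-u_i^2|\le3U|d_i|$, so the triangle inequality gives $|\hat s-\tilde s|\le3\bar bU\|d\|\le6\sqrt{kL}\,W$.
\end{proof}

\begin{lemma}
\label{lem:alt}
Under Assumptions~\ref{ass:design} and~\ref{ass:regular},
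\[
    \frac{\widehat D-D}{s}\dlim N(0,1),\qquad
    \frac{\hat s}{s}=1+o_p(\eps),\qquad
    \frac{\widehat M}{m}\p1,
\]
and the bound on $\widehat W$ in \eqref{eq:screen} holds with probability tending to one.
\end{lemma}

\begin{proof}
We have $\max_i\lambda_i\le\Gamma\le n^{-1/3}s$. So $(\widetilde D-D)/s\dlim N(0,1)$ by \eqref{eq:cramer}. Next, $\E\tilde s^2=s^2$ and $\Var(\tilde s^2)=O(\Gamma^2s^2)$, so $\tilde s/s=1+O_p(n^{-1/3})$. The variable $M^{1/2}$ is a $\lambda_{\cN}^{1/2}$-Lipschitz function of $Z$, and $m/\lambda_{\cN}\to\infty$. Hence $M/m\p1$.

By \eqref{eq:chi}, $W\le3L\Gamma$ with probability tending to one. On that event $LW=o(\eps s)$ and $LW=o(m/\eps)$, by Assumption~\ref{ass:regular}. Lemma~\ref{lem:resid} now gives all four claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}
\label{app:valid}

All $O(\cdot)$ and $o(\cdot)$ terms in this proof depend only on $k$ and $n$. Call an event \emph{negligible} if its probability is $O(n^{-2})$.

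When the data pass the screen, $\widehat D\le n\widehat W\le n^{5/4}\widehat M$, so $\hat\rho>1/n$. We may therefore assume $\alpha\ge1/n$. This also shows that a finite $\delta_n$ exists for each $n$, so only large $n$ need be considered.

For $\alpha_1\in\{\alpha/2,\alpha\}$, put $z=z_{\alpha_1}\in[0,\sqrt{2L}]$. Let $\cR$ be the event that \eqref{eq:screen} holds, $\widehat D\ge z\hat s$, and $\widehat M\le\frac\pi2\alpha^2\widehat D$. Fix any parameter in $\cH$.

\paragraph{Step 1: Removing the residuals.}
By Lemma~\ref{lem:resid}, outside a negligible event the screen implies $W\le4\eps\hat s$ and $W\le4\widehat M/\eps$. The same lemma then gives
\begin{equation}
\begin{gathered}
    \hat s=\{1+O(L\eps)\}\tilde s,\qquad \max_iY_i\le5\eps\tilde s,\\
    \widehat D=\widetilde D+O(L\eps)\tilde s,\qquad M\le\{1+O(\sqrt{L\eps})\}\widehat M .
\end{gathered}
\label{eq:step1}
\end{equation}

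\paragraph{Step 2: Separating the largest variances.}
Let $J$ consist of the $\lceil6L\rceil$ indices with the largest $\lambda_i$, with ties broken by index. This set is not random. Put
\begin{gather*}
    \lambda_*=\min_{i\in J}\lambda_i,\qquad
    S=\sum_{i\notin J}b_iu_i^2,\qquad D_0=\E S,\\
    s_0^2=\Var S=2\sum_{i\notin J}\lambda_i^2,\qquad
    \tilde s_0^2=\frac23\sum_{i\notin J}Y_i^2 .
\end{gather*}
The probability that $Z_i^2\le1$ for all $i\in J$ is at most $2^{-3L}\le n^{-2}$. The probability that $\max_iZ_i^2>6L$ is at most $n^{-2}$. So, outside a negligible event, $\max_iY_i\ge\lambda_*$ and $\tilde s_0^2\le12L^2s_0^2$. The bound on $\max_iY_i$ in \eqref{eq:step1} gives
\begin{equation}
    \tilde s^2=\{1+O(L\eps^2)\}\tilde s_0^2 .
\label{eq:ss0}
\end{equation}
Thus, outside a negligible event, the screen implies $0<\tilde s\le4Ls_0$, and hence
\begin{equation}
    s_0>0\qquad\text{and}\qquad\lambda_*\le20L\eps s_0 .
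\label{eq:det}
\end{equation}
Condition \eqref{eq:det} is deterministic. If it fails, $\cR$ is negligible and has probability $o(\alpha)$. Assume that it holds. The event $\cR$ is unchanged when all errors are multiplied by a positive constant, so we may take $s_0=1$.

\paragraph{Step 3: The remaining observations.}
For $i\notin J$ we have $\lambda_i\le\lambda_*\le20L\eps$. By \eqref{eq:cramer},
\begin{equation}
    \PP(S-D_0\ge x)=\{1+o(1)\}\bar\Phi(x)\qquad\text{uniformly for }|x|\le L .
\label{eq:bulk}
\end{equation}
Next, $\E\tilde s_0^2=1$. Replacing each $Z_i^2$ by $\min\{Z_i^2,6L\}$ changes $\tilde s_0^2$ only on a negligible event, and changes its mean by $O(n^{-3/2})$. The truncated summands lie in $[0,24L^2\lambda_i^2]$, and $\sum_{i\notin J}\lambda_i^4\le\lambda_*^2$. By Hoeffding's inequality, $\tilde s_0^2=1+O(L^4\eps)$ outside a negligible event.

Let $\tau=6\eps$ and $\zeta=n^{-1/9}$. Combine the last estimate with \eqref{eq:step1} and \eqref{eq:ss0}. Outside a negligible event, the screen implies $\hat s=1+O(L^4\eps)$, $\max_iY_i\le\tau$ and $\widehat D=S+O(L\eps)$. Both $L^5\eps$ and $\sqrt{L\eps}$ are $o(\zeta)$. So, outside a negligible event, $\cR$ implies
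\[
    \text{(A)}\ \ \max_{i\in J}Y_i\le\tau,\qquad
    \text{(B)}\ \ S\ge z-\zeta,\qquad
    \text{(C)}\ \ M\le(1+\zeta)\frac\pi2\alpha^2(S+\zeta).
\]
Note that $S$ is independent of $(Y_i)_{i\in J}$.

\paragraph{Step 4: Three cases.}
Let $t=\sum_{i\in J}\lambda_i$. The null hypothesis $D\le0$ gives
\begin{equation}
    D_0\le\sum_{i\in J\cap\cN}\lambda_i\le t .
\label{eq:null}
\end{equation}

\emph{Case 1: $t\le\zeta$.} By \eqref{eq:null}, \eqref{eq:bulk} and \eqref{eq:hazard},
\[
    \PP(\mathrm B)\le\PP(S-D_0\ge z-2\zeta)\le\{1+o(1)\}\alpha_1 .
\]

\emph{Case 2: $t>\zeta$ and $D_0\le L^{1/4}$.} The indices $i\in J$ with $\lambda_i\ge\tau$ have total $\lambda_i$ at least $\zeta-|J|\tau\ge\zeta/2$. Lemma~\ref{lem:hide} gives $\PP(\mathrm A)=O(\sqrt{\tau/\zeta})=O(n^{-5/72})$. By \eqref{eq:bulk} and \eqref{eq:hazard},
\[
    \PP(\mathrm B)\le2\bar\Phi(z-1-L^{1/4})\le\alpha_1e^{O(L^{3/4})}.
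\]
The two events are independent, so $\PP(\mathrm A\cap\mathrm B)=o(\alpha)$.

\emph{Case 3: $D_0>L^{1/4}$.} By \eqref{eq:null}, the indices $i\in J\cap\cN$ with $\lambda_i\ge\tau$ have total $\lambda_i$ at least $D_0-|J|\tau\ge D_0-1$. Each of these indices has $Y_i\le M$. Apply Lemma~\ref{lem:hide} to them conditionally on $S$, and then use Jensen's inequality with $\E(S+\zeta)_+\le D_0+2$:
\[
    \PP(\mathrm A\cap\mathrm C)
    \le\alpha\,\E\left\{\frac{(1+\zeta)(S+\zeta)_+}{D_0-1}\right\}^{1/2}
    \le\alpha\left\{\frac{(1+\zeta)(D_0+2)}{D_0-1}\right\}^{1/2}
    =\{1+o(1)\}\alpha .
\]

\paragraph{Step 5: Conclusion.}
Taking $\alpha_1=\alpha$ proves the claim for $\hat p$. For $\hat p_2$, take $\alpha_1=\alpha/2$. The event $\{\hat p_2\le\alpha\}$ is the union of the events $\cR$ for $b$ and for $-b$, and on $\cH^=$ the argument applies to both. The set $J$, the total $t$ and condition \eqref{eq:det} are the same for the two signs, while $D_0$ changes sign. If $t\le\zeta$, each event has probability at most $\{1+o(1)\}\alpha/2$. If $t>\zeta$, at most one sign is in Case~3, and any other is in Case~2. In both situations the total is at most $\{1+o(1)\}\alpha$.
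\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:envelope}}
\label{app:envelope}

We pass to subsequences whenever we divide into cases.

\paragraph{Step 1: The bound $F_n$.}
By \eqref{eq:orders} and Assumption~\ref{ass:regular}(ii), the ratios $m/D$, $\lambda_{\cN}/D$ and $\lambda_{\cN}/m$ tend to zero. Hence \eqref{eq:mix} bounds the power of any test with level $\alpha_n$ on $\cH^=$ by $F_n+o(1)$.

\paragraph{Step 2: The bound $G_n$.}
If $\alpha_n<1/n$, then $F_n\to0$ and Step~1 suffices. If $\alpha_n\ge1/n$ and $\theta_n>L$, then $G_n\to1$. Assume therefore that $\alpha_n\ge1/n$ and $\theta_n\le L$. Put
\[
    \mu_i=b_i\sigma_i^2,\qquad \gamma_i=2D\mu_i/s^2,\qquad \sigma_{0i}^2=(1-\gamma_i)\sigma_i^2 .
\]
Then $|\gamma_i|\le2Ln^{-1/3}$ and $\sum_i\mu_i\gamma_i=D$, so $(\beta,\sigma_0)\in\cH^=$. The Neyman--Pearson test of this null against the alternative rejects for large values of
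\[
    V=\frac1s\sum_i\mu_i\Bigl(\frac{u_i^2}{\sigma_{0i}^2}-1\Bigr).
\]
Under the null, \eqref{eq:cramer} applies to $V$ with $\kappa=n^{-1/3}$. Since $0\le z_{\alpha_n}\le\sqrt{2L}$, the critical value is $z_{\alpha_n}+o(1)$.

Under the alternative, $u_i^2/\sigma_{0i}^2=Z_i^2/(1-\gamma_i)$. All the products $\mu_i\gamma_i$ are nonnegative, so
\[
    \E V=\frac1s\sum_i\frac{\mu_i\gamma_i}{1-\gamma_i}=\theta_n\{1+O(Ln^{-1/3})\}=\theta_n+o(1).
\]
Also $\Var V\to1$, and $V-\E V\dlim N(0,1)$ by \eqref{eq:cramer}. The Neyman--Pearson test thus has power $G_n+o(1)$. This completes the upper bound in (a).

\paragraph{Step 3: The power of $\hat p$.}
Let $\alpha_n'\le\frac12$ satisfy $\liminf\alpha_n'/\rho_n>1$. We show that
\begin{equation}
    \PP(\hat p\le\alpha_n')=\Phi(\theta_n-z_{\alpha_n'})+o(1).
\label{eq:power}
\end{equation}
By \eqref{eq:orders}, $z_{\alpha_n'}\le\sqrt{2L}$. Lemma~\ref{lem:alt} shows that the event $\{\widehat D\ge z_{\alpha_n'}\hat s\}$ has probability equal to the right side of \eqref{eq:power}, and that the bound on $\widehat W$ may be ignored. It remains to check that the further requirement $\widehat D\ge2\widehat M/(\pi\alpha_n'^2)$ removes probability $o(1)$ from this event.

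If $\theta_n\to\infty$, then $\widehat D/D\p1$ and $\widehat M/m\p1$, so the requirement holds with probability tending to one. If $\theta_n$ is bounded and $\alpha_n'\to0$, the event itself has vanishing probability. If $\alpha_n'$ is bounded away from zero, the threshold $2\widehat M/(\pi\alpha_n'^2)$ is $o_p(s)$. By asymptotic normality, $\widehat D$ lies between zero and this threshold with probability $o(1)$. This proves \eqref{eq:power}.

Part (b) follows with $\alpha_n'=\alpha_n/(1+\delta_n)$, for which $z_{\alpha_n'}=z_{\alpha_n}+o(1)$.

\paragraph{Step 4: Levels near or below the floor.}
Fix $\eta>0$ and put $\alpha_n'=\max\{\alpha_n,(1+\eta)\rho_n\}$. By Theorem~\ref{thm:valid}, the randomized test
\[
    \varphi=\frac{\alpha_n}{(1+\delta_n)\alpha_n'}\one\{\hat p\le\alpha_n'\}
\]
has level $\alpha_n$ on $\cH$. By \eqref{eq:power}, its power is at least $F_nG_n/(1+\eta)-o(1)$. Since $\eta$ is arbitrary, the lower bound in (a) follows.
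\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rates}}
\label{app:rates}

In (a), $D\asymp n$. Hence $\theta_n\asymp\sqrt n$ and $\rho_n^2\asymp L/n$. At the alternative, $\widehat D/D\p1$ and $\|\hat u\|^2\le2C_0n$ with probability tending to one. So, for a small $c_1>0$, the test $\one\{\widehat D\ge c_1\|\hat u\|^2\}$ is consistent.

Under homoskedasticity we may take the variance to be one. Then $\|\hat u\|^2$ has law $\chi^2_{n-k}$, and $\widehat D=Z'BZ$ with $B=(I-H)\diag(b)(I-H)$. Since $\sum_ib_i=0$, we have $|\tr B|\le C_0k$ and $\|B\|\le C_0$. After diagonalizing $B$, \eqref{eq:bernstein} shows that $\{\|\hat u\|^2\le n/2\}$ and $\{\widehat D\ge c_1n/2\}$ have exponentially small probability.

In (b), $\theta_n=z_{\alpha_n}+O(1)$ and $\liminf\theta_n>0$, so $\theta_n^2\asymp\log(1/\alpha_n)$. Also $\rho_n^2\asymp L/(\theta_n\sqrt n)$. Writing $\alpha_n=\kappa_n(L/n)^{1/4}$, we obtain
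\[
    (\alpha_n/\rho_n)^4\asymp\kappa_n^4\,\frac{\log(1/\alpha_n)}{L}.
\]
Suppose $\kappa_n\to\infty$. If $\alpha_n\le n^{-1/8}$, the right side is at least $\kappa_n^4/8$. Otherwise it is at least $n^{1/2}(\log2)/L^2$. In both cases $F_n\to1$. Suppose instead that $\kappa_n\to0$. Then $\log(1/\alpha_n)\le L+\log(1/\kappa_n)$, so $F_n\to0$. Theorem~\ref{thm:envelope} gives both limits.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cap}}
\label{app:cap}

Write $D_1$ for the value of $D$ at the alternative, so that $n/C_0\le D_1\le C_0^2n$. Constants may depend on $k$, $C_0$ and $\eta$. For $j\le n/C_0$, the increments $A(j)-A(j-1)$ lie in $[C_0^{-1},C_0]$. Hence $j_n\asymp n/K$. In particular, $j_n\to\infty$ and $j_n=o(n)$.

\paragraph{Step 1: Impossibility.}
Let $j'=\lceil(1+\eta/2)j_n\rceil$. Then
\[
    (K-C_0)A(j')\ge D_1+\frac{K\eta j_n}{2C_0}-C_0^2j'\ge D_1 .
\]
Take the $j'$ opposing observations with the largest $|b_i|$, and raise their variances continuously toward $K$. By the display, we reach $D=0$ without exceeding the bound. Proposition~\ref{prop:inflation} gives
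\[
    \Pi_n^K\bigl(K^{-(1+\eta)j_n/2}\bigr)\le K^{-(1+\eta)j_n/2}(C_0K)^{j'/2}\to0 .
\]

\paragraph{Step 2: A consistent test.}
Let $\xi=\eta/4$ and $j=\lfloor(1-\xi)j_n\rfloor$. Since $KA(j_n-1)<D_1$, there is a constant $c_1>0$ with
\begin{equation}
    KA(j)\le D_1-\frac{K(\xi j_n-1)}{C_0}\le D_1-4c_1n .
\label{eq:gap}
\end{equation}
Reject when
\[
    \widehat D\ge D_1-c_1n\qquad\text{and}\qquad
    \frac1n\sum_i\exp\Bigl(\frac{\hat u_i^2}{4C_0}\Bigr)\le K .
\]
At the alternative, the first condition holds with probability tending to one by Lemma~\ref{lem:alt}. Each $\hat u_i$ is centered normal with variance at most $C_0$, so each exponential has mean at most $\sqrt2$. By Markov's inequality, the second condition fails with probability at most $\sqrt2/K$.

\paragraph{Step 3: A consequence of rejection under the null.}
Now let $\sigma$ be any null profile with $\max_i\sigma_i^2\le K$. Call an event \emph{rare} if its probability is $O(K^{-j})$, uniformly over such profiles.

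The variable $\|Hu\|^2$ is stochastically at most $K\chi_k^2$. By \eqref{eq:chi}, $\|Hu\|^2\le4Kj\log K$ outside a rare event. In that case $(Hu)_i^2\le h_i\|Hu\|^2=O(\log K)$ for every $i$. If the test rejects, Jensen's inequality shows that the average of $\hat u_i^2$ over any set of at least $j$ indices is at most $4C_0\log(nK/j)=O(\log K)$. Therefore, for a constant $C$ and $\tau=C\log K$, rejection implies, outside a rare event,
\begin{equation}
    \sum_{i\in J}u_i^2\le\tau\max\{|J|,j\}\qquad\text{for every set }J .
\label{eq:sets}
\end{equation}

\paragraph{Step 4: Many large variances.}
Suppose at least $j$ variances exceed $K^{1-\xi}$. Apply the last bound in \eqref{eq:chi} to $j$ of them. The probability of \eqref{eq:sets} is at most
\[
    (e\tau K^{\xi-1})^{j/2}\le K^{-(1-2\xi)j/2}.
\]
If at least $5j$ variances exceed $K^{1/4}$, the same argument gives the bound $(e\tau K^{-1/4})^{5j/2}\le K^{-j/2}$.

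\paragraph{Step 5: Few large variances.}
In the remaining case, the set $J=\{i:\sigma_i^2>K^{1/4}\}$ has fewer than $5j$ elements, and fewer than $j$ variances exceed $K^{1-\xi}$. By the null hypothesis and \eqref{eq:gap},
\begin{equation}
    \sum_{i\notin J}b_i\sigma_i^2\le\sum_{i\in J\cap\cN}|b_i|\sigma_i^2
    \le KA(j)+5jC_0K^{1-\xi}\le D_1-3c_1n .
\label{eq:mean}
\end{equation}
Let $u^0$ equal $u$ outside $J$ and zero on $J$. On the event \eqref{eq:sets}, $\|u-u^0\|^2\le5j\tau$. By \eqref{eq:chi} and $j\log K=o(n)$, outside a rare event,
\[
    \|Hu^0\|^2\le4K^{1/4}j\log K,\qquad \|u^0\|^2\le4nK^{1/4}.
\]
Since $\hat u-u^0=(I-H)(u-u^0)-Hu^0$, we get $\|\hat u-u^0\|^2=O(nK^{-3/4}\log K)$. Hence
\[
    \Bigl|\widehat D-\sum_{i\notin J}b_iu_i^2\Bigr|
    \le C_0\bigl(2\|u^0\|\,\|\hat u-u^0\|+\|\hat u-u^0\|^2\bigr)=o(n).
\]
By \eqref{eq:mean}, rejection then requires $\sum_{i\notin J}b_i(u_i^2-\sigma_i^2)\ge c_1n$. By \eqref{eq:bernstein}, this has probability at most $\exp(-c_2n/\sqrt K)$ for some $c_2>0$. The event is rare, because $j\log K=O(n\log K/K)$.

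In every case the null rejection probability is at most $K^{-(1-2\xi)j/2}+O(K^{-j})$. Since $(1-2\xi)(1-\xi)>1-\eta$, this is at most $K^{-(1-\eta)j_n/2}$ for large $n$.
\hfill$\square$

\end{document}
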